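\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ballots}{\mathcal{B}}
\newcommand{\ax}[1]{\textbf{(#1)}}

\begin{document}
\title{Reducibility to subsocieties for arbitrary ballots:\\ graph medians and approval voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woeginger used ``reducibility to subsocieties'' to characterize majority rule for two candidates, and Krukowski extended the idea to choose-one elections with multiple candidates. We study the axiom on an arbitrary finite set of outcomes, with ballots and results drawn from an arbitrary family of sets containing the singletons. We determine all anonymous, faithful, consistent and veto-free rules that satisfy it. They are the median rules, with convex ballots, of the graphs obeying one explicit metric condition, although no graph or distance is given in advance. If the rule is also neutral, then the outcomes split into independent issues and the rule is approval voting on each issue. Without consistency, we show that no unanimous, weakly Paretian and veto-free rule aggregating weak orders of three or more candidates is reducible to subsocieties.
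\end{abstract}

\section{Introduction}

``The law of majority voting is itself something established by convention'', Rousseau remarks in ``The Social Contract''. A convention calls for reasons, and a society that adopts a voting method adopts two conventions at once: what a voter may write on the ballot, and how the ballots are counted.

For two candidates, May \cite{May} supplied the reasons by deriving majority rule from anonymity, neutrality and positive responsiveness. Woeginger \cite{Woeginger} found a different justification. Let each of $n$ voters leave the room in turn, record the decision of the others, and put the $n$ decisions to the vote. A rule is \emph{reducible to subsocieties} if this procedure returns the decision of the whole society. Together with neutrality and Pareto optimality, this requirement characterizes majority rule for two candidates. Krukowski \cite{Krukowski}, adding anonymity and a ``duel property'', extended the characterization to any number of candidates.

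As in the generalization of May's theorem by Goodin and List \cite{GoodinList}, Krukowski's voters name at most one candidate. Yet Woeginger's axiom makes sense whenever the result of an election can itself be cast as a vote, be it a list of tied candidates, a range of tax rates, a committee or a ranking. We ask which voting methods, over all such ballots, are reducible to subsocieties.

We answer the question for anonymous, faithful and veto-free rules that are \emph{consistent}, which means that two electorates with common winners elect exactly those winners when merged. Consistency underlies several lines of earlier work:

\begin{itemize}
\item In the 1970s, Smith \cite{Smith} and Young \cite{Young} used it to characterize scoring rules, and Young and Levenglick \cite{YL} used it to characterize Kemeny's rule. In 1995, Myerson \cite{Myerson} extended the theory of scoring rules to abstract ballots.

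\item In 1978, Fishburn \cite{Fishburn} used it to characterize approval voting (see Brandl and Peters \cite{BP} for many further results). In 2021, Ceron and Gonzalez \cite{CG} did so without presupposing approval ballots, with an axiom limiting the effect of one additional voter.

\item In 2013, Mulder and Novick \cite{MN} characterized the median rule on median graphs. B\'en\'eteau, Chalopin, Chepoi and Vax\`es \cite{BCCV} extended this, with an extra axiom, to the graphs with connected medians of Bandelt and Chepoi \cite{BC}. In these papers the graph is given, and an axiom prescribes the result for two voters in terms of it.

\item In 2022, Nehring and Pivato \cite{NP} characterized the median rule in judgement aggregation, where the list of issues is given.
\end{itemize}

We assume no graph, no issues and no particular ballot format. Theorem \ref{main} shows that reducibility creates a graph on the outcomes and forces the rule to minimize total distance in it. It also identifies exactly which graphs occur. Theorem \ref{neutral} shows that under neutrality the only possibility is approval voting, carried out issue by issue. In particular, if the outcomes are rankings or committees and the Pareto principle is respected, such a rule can only count how many voters support each entire ranking or committee.

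Consistency is not assumed in \cite{Krukowski}, and the rule characterized there violates it by reporting all ties with the same symbol. Listing the tied leaders instead gives approval voting restricted to choose-one ballots. Our last result, Theorem \ref{arrow}, drops consistency and returns to Woeginger's own setting of weak orders. For three or more candidates it gives an impossibility in the spirit of Arrow \cite{Arrow}, without independence of irrelevant alternatives.

\section{Beyond choose-one ballots: a mathematical toolbox}

Let $Y$ be a finite set of at least two \emph{outcomes}. Let $\ballots$ be a family of nonempty subsets of $Y$, called \emph{ballots}, which contains all singletons. We abbreviate $\{y\}$ to $y$. A \emph{profile} is a formal sum $P=B_1+\ldots+B_n$ of $n\geqslant1$ ballots. A \emph{rule} assigns to each profile a set of tied winners $f(P)\in\ballots$. The order of the summands is irrelevant, so our rules are anonymous by definition. We impose three conditions, versions of which are also standard in belief merging \cite{KPP}.

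\begin{description}
\item[Faithfulness (F).] A single voter gets their way: $f(B)=B$ for every ballot $B$.

\item[Consistency (C).] If $f(P)\cap f(Q)\neq\emptyset$, then $f(P+Q)=f(P)\cap f(Q)$.

\item[No veto (NV).] Sufficiently many like-minded voters prevail over one dissenter: for all ballots $A,B$ there is $n\geqslant1$ with $f(nA+B)\subseteq A$.
\end{description}

We use \ax{F} and \ax{C} freely. They imply that $f(kP)=f(P)$ and that a nonempty intersection of ballots is a ballot.

Consider now a connected graph on $Y$, with adjacency $\sim$ and distance $d$. A set is \emph{convex} if it contains all shortest paths between its elements. The \emph{median rule} of the graph selects the minimizers of
$$D_P(y):=\sum_{i=1}^n d(y,B_i).$$
It clearly satisfies \ax{F} and \ax{C}. It also satisfies \ax{NV} with $n=2$, since moving from $y\notin A$ to a nearest point of $A$ decreases $D_{2A+B}$. On a complete graph it is approval voting: the winners are the outcomes contained in the most ballots.

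We call a connected graph \emph{thin} if any two vertices $y,t$ at distance $2$ have at most two common neighbours. If their set of common neighbours is $\{z,z'\}$, where $z=z'$ is allowed, we call $(y,z,z',t)$ a \emph{rhombus}. A function $h$ on the vertices is \emph{midpoint convex} if
\begin{equation}\label{mid}
h(z)+h(z')\leqslant h(y)+h(t)\qquad\text{for every rhombus }(y,z,z',t).
\end{equation}
A graph is \textbf{admissible} if it is thin and $d(\cdot,B)$ is midpoint convex whenever $B$ is a vertex or an edge.

Trees, complete graphs and two triangles sharing an edge are admissible, and so are Cartesian products of admissible graphs. The hexagon, whose median rule is Kemeny's rule for three candidates, is not.

We need three lemmas on graphs. The first two are local-to-global arguments of a kind familiar from \cite{BC} and from discrete convex analysis \cite{Hirai}.

\begin{lemma}\label{transport}
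Let numbers $\lambda_{yz}$ be assigned to the ordered pairs of adjacent vertices of a thin graph, so that
\begin{equation}\label{slope}
\lambda_{yz}\leqslant\lambda_{z't}\qquad\text{for every rhombus }(y,z,z',t).
\end{equation}
If $y_0,\ldots,y_k$ is a shortest path and $k\geqslant1$, then $\lambda_{y_0y_1}\leqslant\lambda_{uy_k}$ for some $u\sim y_k$ with $d(y_0,u)=k-1$.
\end{lemma}
\begin{proof}
For $k=1$ take $u=y_0$. Otherwise the rhombus $(y_0,y_1,z',y_2)$ gives $\lambda_{y_0y_1}\leqslant\lambda_{z'y_2}$, and we apply induction to the shortest path $z',y_2,\ldots,y_k$.
\end{proof}

\begin{lemma}\label{minima}
Let $h$ be midpoint convex on a thin graph and let $W$ be its set of minimizers. Then $W$ is convex. If $y\sim z$ and $d(z,W)<d(y,W)$, then $h(z)<h(y)$. In particular, every local minimum is global.
\end{lemma}
\begin{proof}
The numbers $\lambda_{yz}=h(z)-h(y)$ satisfy \eqref{slope}. For a shortest path $y_0,\ldots,y_k$ ending in $W$, Lemma \ref{transport} gives
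$$h(y_1)-h(y_0)\leqslant h(y_k)-h(u)\leqslant0.$$
If $y_0\in W$, then $y_1\in W$, and convexity follows by iteration. If $k=d(y_0,W)$, then $u\notin W$ and the last inequality is strict.
\end{proof}

\begin{lemma}\label{admissible}
In an admissible graph the following hold.
\begin{enumerate}
\item[(a)] The function $d(\cdot,B)$ is midpoint convex for every nonempty convex set $B$.
\item[(b)] Let $h$ be midpoint convex with set of minimizers $W$. If $y\sim z$, $d(y,W)=d(z,W)$ and $h(y)\neq h(z)$, then $y$ and $z$ have a common neighbour closer to $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi(v)$ be the set of points of $B$ nearest to $v$. The subgraph induced by $B$ is thin and inherits its distances and rhombi from the whole graph. Applying Lemma \ref{minima} to $d(\cdot,v)$ on this subgraph, together with the triangle inequality, we get
$$d(v,b)=d(v,B)+d(b,\pi(v))\qquad\text{for }b\in B.$$
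Given a rhombus $(y,z,z',t)$, choose $a\in\pi(y)$ and $b\in\pi(t)$ minimizing $r=d(a,b)$. Then $d(y,b)=d(y,a)+r$ and $d(t,a)=d(t,b)+r$, so
$$2r=\big(d(y,b)-d(t,b)\big)+\big(d(t,a)-d(y,a)\big)\leqslant4.$$
If $r\leqslant1$, then \eqref{mid} for $d(\cdot,\{a,b\})$ implies \eqref{mid} for $d(\cdot,B)$ on this rhombus.

If $r=2$, both brackets equal $2$, so $d(y,a)=d(t,b)=:k$ and $d(y,b)=k+2$. Take the rhombus $(a,c,c',b)$, which lies in $B$, and the edge $E=\{y,z\}$. Since $d(a,E)+d(b,E)\leqslant2k+1$, one of $c,c'$ is within distance $k$ of $E$. Both are at distance at least $k+1$ from $y$, so $d(z,B)\leqslant k$. Likewise $d(z',B)\leqslant k$, as required.

(b) We call $d(v,W)$ the level of $v$ and use induction on the level $k$ of $y$ and $z$. The case $k=0$ cannot occur. Let $x\sim y$ have level $k-1$. If $x\sim z$, we are done. Otherwise take the rhombus $(x,y,y',z)$. By (a), applied to $W$, the vertex $y'$ has level $k-1$, so we are done if $y'\sim y$.

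If $y'\not\sim y$, then $(y,x,z,y')$ is a rhombus too. Hence $h(y)+h(y')=h(x)+h(z)$, and so $h(x)\neq h(y')$. By induction, $x$ and $y'$ have a common neighbour $s$ of level $k-2$. In the rhombus $(s,x,x',y)$ the vertex $x'$ has level $k-1$, and
$$2+d(x',z)=d(x,z)+d(x',z)\leqslant d(s,z)+d(y,z)=3.$$
Thus $x'$ is the desired neighbour.
\end{proof}

\section{Reducibility to subsocieties}

In our notation Woeginger's axiom takes the following form.

\begin{description}
\item[Reducibility to subsocieties (RS).] For every profile $P=B_1+\ldots+B_n$ with $n\geqslant2$,
$$f(P)=f\big(f(P-B_1)+\ldots+f(P-B_n)\big).$$
\end{description}

In the next four lemmas, $f$ satisfies \ax{F}, \ax{C}, \ax{NV} and \ax{RS}. We write $[A,B]:=f(A+B)$. The first task is to show that no ballot can outweigh another. Part (c) below uses the regrouping argument of \cite[Lemma 2]{BCCV}.

\begin{lemma}\label{brackets}
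For all ballots $A,B$ and outcomes $b,t,w,x,y$ the following hold.
\begin{enumerate}
\item[(a)] The set $[A,B]$ meets both $A$ and $B$.
\item[(b)] If $y,t\in B$, then $[y,t]\subseteq B$.
\item[(c)] If $x\in[B,w]$ and $b\in[B,x]$, then $b\in[B,w]$ and $x\in[b,w]$. Consequently, $[B,w]$ is covered by the sets $[b,w]$ with $b\in B\cap[B,w]$.
\item[(d)] The set $f(B+2y+2t)$ is contained in $[y,t]$ and meets both $[B,y]$ and $[B,t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inclusion in \ax{NV} persists as $n$ grows. Hence there is a least $k\geqslant1$ such that $f((k+1)A+B)\subseteq A$ for all $A,B$. By \ax{RS},
$$f((k+1)A+B)=f\big((k+1)f(kA+B)+A\big)\subseteq f(kA+B).$$
So $f(kA+B)$ meets $A$ for all $A,B$, and it suffices to prove $k=1$.

Suppose $k\geqslant2$ and choose $A,B$ with $W:=f(kA+B)\not\subseteq A$. Put $U=f((k-1)A+B)$. By \ax{RS} we have $W=f(kU+A)$, so both $A'=W\cap A$ and $U'=W\cap U$ are nonempty. Removing a ballot $A$ from $2kA+2B$ gives the result $U'$, and removing a ballot $B$ gives $A'$. Therefore $W=f(kU'+A')$.

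Now apply \ax{RS} to $2kU'+2A'$. Removing $A'$ gives $U'$. Removing $U'$ gives $A'$, because
$$k\big((2k-1)U'+2A'\big)=(2k-1)(kU'+A')+A'.$$
Therefore $W=f(kA'+U')$. But $k(kA'+U')=(kU'+A')+(k^2-1)A'$ has the result $A'$. Thus $W\subseteq A$, a contradiction.

(b) By (a) and \ax{RS},
$$B\cap[y,t]=f(B+y+t)=f([y,t]+t+y)=[y,t].$$

(c) The sets $[B,w]$ and $[x,b]$ share $x$, while $[B,x]$ and $[w,b]$ share $b$. Both intersections equal $f(B+w+x+b)$, so both contain $x$ and $b$. For the consequence, choose $b\in B\cap[B,x]$.

(d) Put $I=[y,t]$, $S_y=[B,y]\cap I$ and $S_t=[B,t]\cap I$. By \ax{RS} and (a),
$$f(B+2y+2t)=f(I+2S_t+2S_y)=I\cap[S_y,S_t],$$
and this set meets $S_y$ and $S_t$.
\end{proof}

We can now define the graph $G$ of the rule: distinct outcomes $y,z$ are adjacent if $\{y,z\}$ is a ballot. By Lemma \ref{brackets}, this happens exactly when $[y,z]=\{y,z\}$. For $y\sim z$ and a ballot $B$ we put
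$$\lambda_{yz}(B):=\begin{cases}
1&\text{if }y\in[B,z],\\
-1&\text{if }z\in[B,y],\\
0&\text{otherwise.}
\end{cases}$$
The first two cases exclude each other, since together they would give $z\in[y,y]$ by Lemma \ref{brackets}(c). Note that $\lambda_{zy}=-\lambda_{yz}$, and that $\lambda_{yz}(x)=0$ if $x,y,z$ form a triangle. We extend $\lambda_{yz}$ additively to profiles.

The next lemma says that a duel between neighbours is settled by counting heads. Adding voters to balance an edge, as in part (b), is a device from \cite{MN} and \cite[Lemmas 8 and 9]{BCCV}.

\begin{lemma}\label{heads}
\leavevmode
\begin{enumerate}
\item[(a)] A ballot containing $y$ and another outcome contains a neighbour of $y$. The graph $G$ is connected.
\item[(b)] If $y\in f(P)$ and $y\sim z$, then $\lambda_{yz}(P)\geqslant0$, with equality if and only if $z\in f(P)$.
\item[(c)] Let $I=[y,t]$ and $W=f(B+2y+2t)$. If $u\in W$, $v\in I$ and $u\sim v$, then $\lambda_{uv}(B)\geqslant0$, with equality if and only if $v\in W$. If $[B,y]\cap I=\{y\}$, or equivalently $\lambda_{yw}(B)\geqslant0$ for all neighbours $w\in I$ of $y$, then $y\in W$. If this condition holds at both $y$ and $t$, then $\lambda(B)$ vanishes on all edges in $I$.
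\end{enumerate}
\end{lemma}
\begin{proof}
(a) Inside the given ballot, take a minimal ballot $A$ properly containing $\{y\}$. Then $[y,z]=A$ for every $z\in A\setminus\{y\}$. If $z,t$ were two distinct such elements, then $f(y+z+t)$ would equal both $\{t\}$ and $\{z\}$. So $A$ is an edge.

For $y\neq t$, take a neighbour $w\in[y,t]$ of $y$. Lemma \ref{brackets}(c) shows that $[w,t]\subseteq[y,t]\setminus\{y\}$. Connectivity follows by induction on $|[y,t]|$.

(b) To each ballot $B$ of $P$ add $z$, $y$ or $2y+2z$, according as $\lambda_{yz}(B)$ is $1$, $-1$ or $0$. Both $y$ and $z$ win in each of these small profiles, in the last case by Lemma \ref{brackets}(d). So both win in their sum $P+\alpha y+\beta z$, where $\beta-\alpha=\lambda_{yz}(P)$.

If $\alpha>\beta$, the decomposition $P+\beta(y+z)+(\alpha-\beta)y$ makes $y$ the only winner, which is impossible. If $\alpha=\beta$, the result is $f(P)\cap\{y,z\}$, so $z\in f(P)$. Conversely, if $z\in f(P)$, then also $\lambda_{zy}(P)\geqslant0$.

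(c) By (b), $\lambda(y+t)$ vanishes on the edges in $I$, so the first claim follows from (b). The stated equivalence follows from (a), and $y\in W$ follows from Lemma \ref{brackets}(d). If $y,t\in W$, then $W=I$ by Lemma \ref{brackets}(b).
\end{proof}

In particular, for a ballot $B$ containing $y$, the number $\lambda_{yz}(B)$ is $0$ if $z\in B$ and $1$ otherwise. In the next proof we use Lemmas \ref{brackets}(b) and \ref{heads}(b) without further mention.

\begin{lemma}\label{local}
The graph $G$ is thin, and $\lambda(B)$ satisfies \eqref{slope} for every ballot $B$.
\end{lemma}
\begin{proof}
Let $d(y,t)=2$, let $I=[y,t]$, and let $M$ be the set of common neighbours of $y$ and $t$.

\medskip\noindent\textbf{Step 1: $M\subseteq I$.}

Suppose $z\in M\setminus I$. By Lemma \ref{heads}(c), $\lambda(z)$ vanishes on the edges in $I$. Put $E=\{y,z\}$. We have $z\in[E,t]$, since $\lambda_{zt}(E)=1$. Moreover $\lambda_{zy}(E)=\lambda_{zy}(t)=0$, so $y\in[E,t]$. With Lemma \ref{brackets}(c), this gives $[E,t]=I\cup\{z\}$.

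Let $w\in I$ be a neighbour of $y$. Then $[z,w]\subseteq I\cup\{z\}$. The ballot $[z,w]\cap I$ contains no neighbour $v$ of $w$, as that would mean $\lambda_{wv}(z)=-1$. Hence it equals $\{w\}$, and $z\sim w$. Since $w\in I$ and $z\notin I$, we have $\lambda_{wz}(y)+\lambda_{wz}(t)>0$. The first term is zero, so $w\in[t,z]=\{t,z\}$. Thus $w=t$, contradicting $d(y,t)=2$.

\medskip\noindent\textbf{Step 2: every neighbour of $y$ or $t$ in $I$ belongs to $M$.}

By symmetry we consider only $y$. Fix $z\in M$ and a neighbour $w\in I\setminus\{z\}$ of $y$. Put $J=[w,t]\subseteq I$ and $E=\{y,z\}$. By Lemma \ref{brackets}(c),
\begin{equation}\label{through}
w\in[b,y]\qquad\text{for every }b\in J,
\end{equation}
so $y,z\notin J$.

The set $[E,t]$ contains $z$. It does not contain $y$, because $\lambda_{zy}(t)=1$ by Step 1. So $[E,t]=\{z,t\}$ by Lemma \ref{brackets}(c). The set $[E,w]$ contains $y$. If it also contains $z$, then $\lambda_{yz}(w)=0$, so $y\notin[w,z]$, and Step 1 gives $w\sim z$. In either case Lemma \ref{brackets}(c) yields $[E,w]\subseteq\{y,z,w\}$. By Lemma \ref{heads}(c), $\lambda(E)$ therefore vanishes on the edges in $J$.

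Let $x\in J$ be a neighbour of $w$. Then $w\notin[E,x]$, and so $y\notin[E,x]$ by \eqref{through}. Since $[E,x]$ meets $E$, it contains $z$. Hence $\lambda_{zy}(x)=1$, that is, $z\in[y,x]$. As $x\in[y,t]$, Lemma \ref{brackets}(c) gives $x\in[z,t]$. Thus $x=t$ and $w\in M$.

\medskip\noindent\textbf{Step 3: $|M|\leqslant2$.}

Let $w,w'\in M$ be distinct and let $E=\{y,w\}$. We claim that $\lambda_{w't}(E)=0$.

If the value is $1$, then $w'\in[E,t]$. Since $\lambda_{w'y}(E+t)=0$, also $y\in[E,t]$. This contradicts $\lambda_{yw}(E+t)=-1$.

If the value is $-1$, then $[E,w']$ contains $t$ and $y$, and hence $w$. So $\lambda_{yw}(w')=0$ and $\lambda_{wt}(w')=-1$. The first equality gives $y\notin[w,w']$, so $w\sim w'$ by Step 1. The second gives $t\in[w,w']$, which is then absurd. This proves the claim.

Now suppose that $w_1,w_2,w_3\in M$ are distinct, and let $P=\{y,w_1\}+\{t,w_2\}$. The claim and its counterpart with $y,t$ exchanged give
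$$\lambda_{yw_1}(P)=\lambda_{w_1t}(P)=0,\qquad\lambda_{yw_3}(P)=1.$$
Since $f(P)$ meets $\{y,w_1\}$, it contains $y$ and $t$ but not $w_3\in[y,t]$. This is impossible.

\medskip\noindent\textbf{Step 4: the inequality.}

Let $M=\{z,z'\}$. It suffices to show that $\lambda_{yz}(B)=1$ implies $\lambda_{z't}(B)=1$. Indeed, the same implication for the rhombus $(t,z',z,y)$ says that $\lambda_{z't}(B)=-1$ implies $\lambda_{yz}(B)=-1$.

Suppose that $\lambda_{yz}(B)=1$ and $\lambda_{z't}(B)\leqslant0$. If $\lambda_{zt}(B)=1$, then $[B,t]$ contains $z$. Since $\lambda_{zy}(B+t)=0$, it contains $y$ and hence $z'$, contrary to our assumption. So $\lambda_{zt}(B)\leqslant0$.

Apply Lemma \ref{heads}(c) and Step 2 to $W=f(B+2y+2t)$. They give $t\in W$ and $z\notin W$, so $\lambda_{tz}(B)=1$ and $y\notin W$. The latter forces $\lambda_{yz'}(B)=-1$, and in particular $z\neq z'$. Now $[B,z]$ contains $y$ and $t$, and hence $z'$. Therefore
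$$\lambda_{yz'}(z)=-\lambda_{yz'}(B)=1,\qquad\lambda_{z't}(z)=-\lambda_{z't}(B)\geqslant0.$$
The first relation gives $y\in[z,z']$, so $z\not\sim z'$. The second gives $t\notin[z,z']$, contradicting Step 1.
\end{proof}

\begin{lemma}\label{gradient}
For every ballot $B$ and all $y\sim z$ we have $\lambda_{yz}(B)=d(z,B)-d(y,B)$.
\end{lemma}
\begin{proof}
If $z$ is closer to $B$ than $y$, apply Lemma \ref{transport} to a shortest path from $y$ through $z$ to a nearest point $b\in B$. It gives $u\notin B$ with $\lambda_{yz}(B)\leqslant\lambda_{ub}(B)=-1$. This settles all edges whose ends are at different distances from $B$.

Suppose now that $d(y,B)=d(z,B)=k$ and $\lambda_{yz}(B)=-1$, with $k$ minimal. Then $k\geqslant1$, and we take $x\sim y$ with $d(x,B)=k-1$. If $x\sim z$, then $\lambda_{zx}(B+y)=-1$, although $z\in[B,y]$. So there is a rhombus $(x,y',y,z)$, and Lemma \ref{local} gives $\lambda_{xy'}(B)=-1$. The distance $d(y',B)$ is $k-1$ or $k$. The first value contradicts minimality, and the second contradicts the previous paragraph.
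\end{proof}

We are ready for the main result.

\begin{theorem}\label{main}
A rule satisfies \ax{F}, \ax{C}, \ax{NV} and \ax{RS} if and only if it is the median rule of an admissible graph on $Y$ in which all ballots are convex. The graph is unique. Every admissible graph occurs, for instance with all nonempty convex sets as ballots.
\end{theorem}
\begin{proof}
Assume the axioms. By Lemmas \ref{local} and \ref{gradient}, $G$ is thin and $d(\cdot,B)$ is midpoint convex for every ballot $B$. Vertices and edges are ballots, so $G$ is admissible, and ballots are convex by Lemma \ref{minima}. We have
\begin{equation}\label{difference}
\lambda_{yz}(P)=D_P(z)-D_P(y).
\end{equation}
By Lemma \ref{heads}(b), every winner is a local minimizer of $D_P$, and hence a global one. The set of minimizers is connected, so the same lemma shows that all of them win. Thus $f$ is the median rule of $G$. The graph is unique, because for a median rule $y\sim z$ exactly when $f(y+z)$ has two elements.

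Conversely, take an admissible graph and convex ballots. By Lemma \ref{admissible}(a), all the functions $D_P$ are midpoint convex, so their sets of minimizers are convex. In particular the median rule is well defined on the family of all nonempty convex sets. It remains to verify \ax{RS}.

Define $\lambda$ by \eqref{difference}. Fix a profile $P$ with $n\geqslant2$ voters and put $W=f(P)$. For each ballot $B$ of $P$ let $B'=f(P-B)$, and let $P'$ be the sum of these $n$ ballots. Fix $y\in W$ and $z\sim y$, and let $K$ be the set of common neighbours of $y$ and $z$ in $W$. We have two facts.
\begin{enumerate}
\item[(i)] If $\lambda_{yz}(P-B)\geqslant0$, then $\lambda_{yz}(B')\geqslant0$.
\item[(ii)] If $\lambda_{yz}(P-B)>0$ and $\lambda_{yx}(B)\leqslant0$ for all $x\in K$, then $\lambda_{yz}(B')=1$.
\end{enumerate}
Fact (i) follows from Lemma \ref{minima}. If (ii) failed, then $\lambda_{yz}(B')=0$, and Lemmas \ref{admissible}(b) and \ref{minima} would give a common neighbour $x$ with $\lambda_{yx}(P-B)<0$. As $\lambda_{yx}(P)\geqslant0$, this forces $\lambda_{yx}(P)=0$ and $\lambda_{yx}(B)=1$. So $x\in K$, a contradiction.

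\medskip\noindent\textbf{Case 1: $z\in W$.}

Here $\lambda_{yz}(P-B)=-\lambda_{yz}(B)$. If $\lambda_{yz}(B)=0$, then (i), used in both directions, gives $\lambda_{yz}(B')=0$. If $\lambda_{yz}(B)=-1$, then no neighbour of $z$ is farther from $B$ than $y$ is, and (ii) gives $\lambda_{yz}(B')=1$. The remaining value is symmetric. Hence $\lambda_{yz}(P')=-\lambda_{yz}(P)=0$.

\medskip\noindent\textbf{Case 2: $z\notin W$.}

Here $\lambda_{yz}(P)\geqslant1$, so all the numbers $\lambda_{yz}(B')$ are nonnegative by (i). We show that one of them is positive. Since $W$ is convex and $z\notin W$, the set $K$ is a clique.

Suppose that some ballot $B$ of $P$ has $\lambda_{yx}(B)=-1$ for some $x\in K$. Then no vertex of $K\cup\{z\}$ is farther from $B$ than $y$ is, and (ii) applies to $B$.

Otherwise $\lambda_{yx}(B)=0$ for all $B$ in $P$ and all $x\in K$, because $\lambda_{yx}(P)=0$. The numbers $\lambda_{yz}(P-B)$ sum to $(n-1)\lambda_{yz}(P)>0$, so again (ii) applies to some ballot. Hence $\lambda_{yz}(P')>0$.

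\medskip
The two cases show that every point of $W$ is a local minimizer of $D_{P'}$, and hence a global one, while no outside neighbour of $W$ is a minimizer. Since $f(P')$ is connected, it equals $W$.
\end{proof}

\section{Neutrality and approval voting}

A \emph{symmetry} of a rule is a permutation $\tau$ of $Y$ which preserves $\ballots$ and satisfies $f(\tau P)=\tau f(P)$ for all $P$.

\begin{description}
\item[Neutrality (N).] Any outcome can be mapped to any other by a symmetry.
\end{description}

If the outcomes are candidates, committees of a given size or strict rankings, then \ax{N} follows from the usual invariance under renaming the candidates.

We say that $f$ is \emph{issue-by-issue approval voting} if $Y$ can be identified with a product $C_1\times\ldots\times C_q$, with all $|C_j|\geqslant2$, in the following way. The ballots are all the products $B^1\times\ldots\times B^q$ of nonempty sets $B^j\subseteq C_j$. The $j$-th factor of $f(P)$ consists of those elements of $C_j$ which belong to $B^j$ for the largest number of ballots $B$ of $P$. For $|Y|=2$ this is May's majority rule, with the ballot $Y$ standing for abstention.

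\begin{theorem}\label{neutral}
A rule satisfies \ax{N}, \ax{F}, \ax{C}, \ax{NV} and \ax{RS} if and only if it is issue-by-issue approval voting.
\end{theorem}
\begin{proof}
Issue-by-issue approval voting is neutral. It is the median rule of a product of complete graphs, in which product sets are convex, so Theorem \ref{main} gives the other axioms.

Conversely, assume the axioms and let $G$ be the graph of the rule. By \ax{N}, all outcomes tie in the profile containing each singleton once. So $\sum_v d(\cdot,v)$ is constant, and \eqref{mid} is an equality for every $d(\cdot,v)$. Taking $v=z$ gives $d(z,z')=2$ in every rhombus. Thus no edge has two nonadjacent common neighbours, and every edge lies in a unique maximal clique.

Fix a vertex $o$ and let $C_1,\ldots,C_q$ be the maximal cliques containing it. For a ballot $B$, let $B^j$ be the set of vertices of $C_j$ nearest to $B$. The other vertices of $C_j$ are exactly one step farther. We claim that
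\begin{equation}\label{approval}
f(P)^j\text{ is the set of approval winners in }C_j\text{ for the ballots }B^j,\ B\text{ in }P.
\end{equation}
Indeed, the approval winners are the minimizers of $D_P$ on $C_j$. By Lemma \ref{minima}, $D_P$ is smaller on $f(P)^j$ than on the rest of $C_j$. By Lemma \ref{admissible}(b), it is constant on $f(P)^j$, because a common neighbour of two vertices of $C_j$ lies in $C_j$.

We show that $\Phi(B)=(B^1,\ldots,B^q)$ is a bijection from $\ballots$ onto the set of all tuples of nonempty subsets. Let $\Omega$ be the profile containing each ballot once. By \ax{N}, $D_\Omega$ is constant.

If $\Phi(A)=\Phi(B)$, then $o$ is a local minimizer, and hence a winner, for both $\Omega-A+B$ and $\Omega-B+A$. The two results therefore intersect in $f(2\Omega)=Y$. So $d(\cdot,B)-d(\cdot,A)$ is constant, and $A=B$.

For $z\in C_j\setminus\{o\}$, replacing a ballot $\{o\}$ by $\{o,z\}$ raises the approval count of $z$ by one and changes no other count. The reverse replacement lowers it. Starting from a large multiple of $\Omega$, we can thus produce any prescribed sets of approval winners. By \eqref{approval}, $\Phi$ is onto.

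By Lemma \ref{brackets}(a), $A\subseteq B$ is equivalent to $[A,B]=A$. By \eqref{approval} and injectivity, this is equivalent to $A^j\subseteq B^j$ for all $j$. So $\Phi$ is an order isomorphism. On minimal elements it identifies $Y$ with $C_1\times\ldots\times C_q$, and then each ballot $B$ becomes $B^1\times\ldots\times B^q$. Now \eqref{approval} completes the proof.
\end{proof}

In the most familiar settings there is room for only one issue. Call a rule on strict rankings \emph{Paretian} if, whenever every voter casts a single ranking and all place $a$ above $b$, so does every winner. For committees, require the same of the statements ``$a$ is a member'' and ``$a$ is not a member''.

\begin{corollary}
Let $f$ satisfy \ax{F}, \ax{C}, \ax{NV} and \ax{RS}, and suppose that every renaming of $m\geqslant2$ candidates is a symmetry. Assume one of the following:
\begin{enumerate}
\item $Y$ is the set of candidates;
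\item $Y$ is the set of strict rankings and $f$ is Paretian;
\item $Y$ is the set of committees of size $k$, where $0<k<m$, and $f$ is Paretian.
\end{enumerate}
Then every nonempty subset of $Y$ is a ballot, and $f$ is approval voting on $Y$.
\end{corollary}
\begin{proof}
We must show that $q=1$ in Theorem \ref{neutral}. In the first case the graph is invariant under all permutations of $Y$, so it is complete.

In the other cases, let $S$ be the set of outcomes satisfying one statement ``$a$ is above $b$'' or ``$a$ is a member''. Since $[y,t]=\prod_j\{y_j,t_j\}$, the Pareto condition shows that $S$ and its complement are product sets. Hence the statement depends on exactly one issue. The statements distinguish all outcomes, so it suffices to show that they all depend on the same issue.

If this fails for rankings, there are candidates $a,b,c$ such that the issue of the pair $ab$ differs from the issues of $ac$ and $bc$. Start with a ranking in which $a\succ c\succ b$, and change only the issue of $ab$ so that $b\succ a$. This creates a cycle.

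For committees, suppose that $a$ and $b$ depend on different issues. Take a committee $y$ containing $a$ but not $b$, and let $t$ be obtained by exchanging them. Changing only the issue of $a$ from its value in $y$ to its value in $t$ produces a committee of size $k-1$, which is impossible.
\end{proof}

\section{Dropping the axioms}

We first check that no assumption of Theorem \ref{main} follows from the others.

\begin{theorem}
The axioms \ax{F}, \ax{C}, \ax{NV} and \ax{RS} are independent.
\end{theorem}
\begin{proof}
Let $Y=\{a,b,c\}$. Each of the following rules violates exactly one of the axioms.
\begin{enumerate}
\item Allow all nonempty sets and use the median rule of the path $a\sim b\sim c$. The profile $\{a,c\}+a+c$ has the result $\{a,c\}$, while $f(Y+c+a)=Y$. So \ax{RS} fails.
\item Use the same rule, but count the ballot $\{a,c\}$ as $\{a\}$. Then \ax{F} fails, and the other axioms follow from Theorem \ref{main} for the path.
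\item Allow only singletons and elect the alphabetically first candidate who receives a vote, as in \cite{Krukowski}. Then \ax{NV} fails.
\item Take the majority rule of \cite{Krukowski}, writing abstentions and ties as $Y$. Since $f(a+b)=f(a+b+c)=Y$ and $f(c)=\{c\}$, \ax{C} fails.\qedhere
\end{enumerate}
\end{proof}

One might hope that giving up consistency leaves room for a reasonable reducible rule on weak orders (rankings with ties). It does not, even if we also give up anonymity and neutrality.

\begin{theorem}\label{arrow}
Fix a finite set of at least three candidates. No function $f$ assigning a weak order to each nonempty finite sequence of weak orders satisfies all of the following:
\begin{enumerate}
\item unanimity: $f(y,\ldots,y)=y$;
\item weak Pareto: a strict comparison shared by all voters holds in the result;
\item no veto: for all $y,x$, some result $f(y,\ldots,y,x)$ contains all strict comparisons of $y$;
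\item reducibility: $f(P)=f(f(P^{-1}),\ldots,f(P^{-n}))$ for $n\geqslant2$ voters, where $P^{-i}$ omits voter $i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g_n(y,x)=f(y,\ldots,y,x)$, with $n\geqslant0$ copies of $y$. Then
\begin{equation}\label{recursion}
g_n(y,x)=g_n(g_{n-1}(y,x),y)\qquad\text{for }n\geqslant1.
\end{equation}
In particular $g_1$ is symmetric. Moreover, once $g_n(y,x)$ contains the strict comparisons of $y$, it does so for all larger $n$. Name five weak orders
$$0:a\succ b\succ c,\quad 1:a\succ b\approx c,\quad 2:a\succ c\succ b,\quad 3:a\approx c\succ b,\quad 4:c\succ a\succ b,$$
with the other candidates below in a fixed strict order. By weak Pareto, the sets $\{0,1,2\}$, $\{2,3,4\}$ and $\{0,\ldots,4\}$ are closed under $f$.

\medskip\noindent\textbf{Step 1: within either triple and for $n\geqslant2$, $g_n(u,x)$ equals $u$ if $u$ is even and $x$ if $u$ is odd.}

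Consider $\{0,1,2\}$; the other triple is analogous. For $y\in\{0,2\}$ put $\bar y=2-y$. Let $N$ be least such that $g_N(y,x)=y$ for both even $y$ and all $x$ in the triple. Symmetry of $g_1$ gives $N\geqslant2$. By \eqref{recursion}, $g_{N-1}(y,x)$ is never $\bar y$, so it equals $1$ for some such $y,x$. Then
$$y=g_N(1,y)=g_N(g_{N-1}(1,y),1)=g_{N-1}(1,y)=g_{N-1}(g_{N-2}(1,y),1).$$
The value $g_{N-2}(1,y)$ can be neither $1$ nor $\bar y$. So it is $y$, and $g_{N-1}(y,1)=y$. Hence $x=\bar y$.

Now $1=g_{N-1}(g_{N-2}(y,\bar y),y)$ forces $g_{N-2}(y,\bar y)=\bar y$ and $g_{N-1}(\bar y,y)=1$. Thus the same reasoning applies to $\bar y$, and $g_{N-2}(u,y)=y$ for all $u$ in the triple and both even $y$. If $N\geqslant3$, then \eqref{recursion} gives $g_{N-2}(y,\bar y)=y$, a contradiction. So $N=2$ and $g_1(1,y)=y$. The claim follows from \eqref{recursion}.

\medskip\noindent\textbf{Step 2: the contradiction.}

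For $n\geqslant1$, neither $g_n(0,4)$ nor $g_n(4,0)$ can be $2$, since by Step 1 that value would persist forever. The facts established so far are invariant under $i\mapsto4-i$, so we may assume $g_1(0,4)\geqslant3$. Then $g_j(4,0)=4$ for $j\geqslant2$.

Let $n\geqslant2$ be the first index with $g_n(0,4)\leqslant1$. By \eqref{recursion}, $g_{n-1}(0,4)=3$ and $g_n(3,0)\leqslant1$. The sequence $g_j(3,0)$ eventually enters $\{2,3,4\}$ and then never leaves it. Let $p\geqslant n$ be the last index with $g_p(3,0)\leqslant1$. In particular $g_1(0,3)=g_1(3,0)\leqslant1$, so $g_j(0,3)=0$ for $j\geqslant2$.

Since $g_{p+1}(g_p(3,0),3)\geqslant2$, we must have $g_p(3,0)=1$ and $g_{p+1}(1,3)\geqslant2$. Similarly, $1=g_p(g_{p-1}(3,0),3)$ forces $g_p(1,3)=1$. But then $g_{p+1}(1,3)=g_{p+1}(1,1)=1$, a contradiction.
\end{proof}

\end{document}
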